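\documentclass[a4paper,11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,framed}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\cost}{\mathcal{J}}
\newcommand{\step}[1]{\par\medskip\noindent\textit{#1}\ }
\allowdisplaybreaks

\title{Mean Field Games of Controls with Dirichlet boundary conditions:\\ strong herding and blow-up at the critical mass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a second-order mean-field game of controls in a smooth bounded domain with absorbing boundary. Each agent pays the squared distance between its velocity and a target, equal to a preferred velocity plus $\kappa$ times the aggregate velocity of the agents still inside. The available contraction theory requires $\kappa<1$. For $\kappa>1$, absorption can bring the remaining mass to the value $1/\kappa$, at which the fixed-point relation for the controls degenerates.

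We prove that generalized Nash equilibria exist for every positive $\kappa\neq1$ and every horizon, and that they are regular except possibly at this critical time. For a generic preferred velocity and running cost, every equilibrium whose mass falls below $1/\kappa$ has unbounded velocity. We also show that a certain momentum is continuous through the critical time. If it does not vanish there, the target velocity is integrable and has size $(1+o(1))\sqrt{\sigma s^{-1}\log\log(1/s)}$ at time $s$ before the singularity, in every dimension, where $\sigma$ is the diffusion coefficient. The non-vanishing condition is verified in three classes of models.
\end{abstract}

\tableofcontents

\section{Introduction}

\paragraph{Context and literature review.}
Mean-field games \cite{HMC,LL} describe Nash equilibria among a continuum of small agents. In a \emph{mean-field game of controls} \cite{CL,GPV} the agents also react to each other's choices, so that at each instant the controls solve a fixed-point problem. The theory of classical solutions rests on hypotheses that make this problem uniquely and stably solvable, typically monotonicity or contraction; see \cite{Kob} and the recent work \cite{LLLM}. Crowd models in which pedestrians imitate one another are not monotone in the Lasry--Lions sense, and contraction means that the coefficient of imitation is less than one. Achdou and Kobeissi \cite{AK} point out that beyond this value there are examples without solutions.

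Bongini and Salvarani \cite{BS} studied these games with Dirichlet conditions, for a compact control set and a weak interaction, with evacuation as a main application. Graber and Rosengartner \cite{GR} then treated coercive Hamiltonians, under monotonicity or under contraction and smallness conditions. Our starting point is a formula in \cite[Section 4.2]{BS}. For a linear interaction the fixed point is computed there explicitly, and its denominator is $1+M_1m_t(\Ob)$, where $m_t(\Ob)$ is the mass still in the domain. Herding corresponds to $M_1<0$. If $M_1<-1$, the denominator starts out negative and absorption pushes it through zero. The game is thus driven into a degeneracy by its own evolution, which cannot happen in this model when mass is conserved. We ask what becomes of the equilibria at that moment.

The answer involves an iterated logarithm. A rate of this form was found by Herrero and Vel\'azquez \cite{HV} for the one-dimensional supercooled Stefan problem, whose continuation past blow-up is studied in \cite{DNS}. The link with \cite{HV} is Petrovsky's criterion \cite{Pet} for the regularity of a moving boundary. Our feedback law is different, and it depends on the future through the value function.

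\paragraph{Aim of the paper and main contributions.}
For $\kappa>0$ and a smooth bounded domain $\Omega\subset\R^d$ we consider the system
\begin{equation}\label{eq:mfg}
\left\{\begin{aligned}
&-\partial_tu-\sigma\Delta u+\tfrac12|Du|^2-V\cdot Du=\ell+Q*m_t &&\text{in }(0,T)\times\Omega,\\
&\partial_tm-\sigma\Delta m+\operatorname{div}\big((V-Du)m\big)=0&&\text{in }(0,T)\times\Omega,\\
&\big(1-\kappa M(t)\big)V(t)=\xi(t):=q(t)-\kappa\textstyle\int_\Omega Du\,m_t\,dx,&&M(t):=\textstyle\int_\Omega m_t\,dx,\\
&m_0=\overline m,\quad u(T,\cdot)=\psi&&\text{in }\Omega,\\
&m=0,\quad u=\psi&&\text{on }(0,T)\times\partial\Omega .
\end{aligned}\right.
\end{equation}
We call $\xi$ the \emph{momentum}, and we call $t_*$ a \emph{critical time} if $\kappa M(t_*)=1$.

Our first contribution is the existence of equilibria for all $\kappa\ne1$, with no restriction on the horizon or on the size of the smooth data (Theorem \ref{th:existence}). They solve \eqref{eq:mfg} away from at most one critical time, where they are understood in a generalized sense. The main tool is an estimate on the oscillation of $\xi$ which does not involve $V$ at all.

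The second contribution is that a generalized notion is needed. For generic $(q,\ell)$, no solution with bounded $V$ takes the mass below $1/\kappa$ (Theorem \ref{th:generic}). With positive costs and a long horizon the mass must fall below this level, so the threshold $\kappa=1$ is sharp for regular solutions.

The third contribution is the description of the singularity (Theorem \ref{th:law}). If $\xi(t_*)\neq0$, then
\[
|V(t_*-s)|\sim\sqrt{\frac{\sigma\log\log(1/s)}{s}}\qquad\text{as }s\downarrow0 .
\]
The constant does not depend on the dimension, the domain, $\kappa$ or the costs. The crowd rushes in the direction $-\xi(t_*)$ and, if $t_*<T$, turns around at infinite speed. We verify $\xi(t_*)\ne0$ in three classes of models (Theorem \ref{th:examples}). One of them shows that an arbitrarily weak preference for one side of the room triggers this stampede.

We do not prove uniqueness, we do not treat $\kappa=1$, and we do not know whether $\xi(t_*)\ne0$ is generic among large data. When $\xi(t_*)=0$ we do not claim that $V$ is integrable.

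\paragraph{Derivation of the model.}
An agent moves according to $dX_t=\alpha_t\,dt+\sqrt{2\sigma}\,dW_t$, with $\alpha_t\in\R^d$, until its exit time $\tau$ from $\Omega$. As in \cite{BS}, the aggregate velocity $\Theta(t)=\E[\alpha_t\mathbf 1_{\{t<\tau\}}]$ is not normalized by the remaining mass. The agent minimizes
\begin{equation}\label{eq:cost}
\E\Big[\int_0^{\tau\wedge T}\Big(\tfrac12|\alpha_t-V(t)|^2+\ell(t,X_t)+Q*m_t(X_t)\Big)dt+\psi(X_{\tau\wedge T})\Big],\qquad V:=\kappa\Theta+q .
\end{equation}
Here $q$ is a preferred velocity, possibly zero, and $Q$ models congestion. The optimal feedback is $\alpha=V-Du$. Hence $\Theta=MV-\int Du\,m$, which is the third line of \eqref{eq:mfg}.

The evacuation model in \cite[Section 4.5]{BS} uses the product cost $\frac12|\alpha|^2-\alpha\cdot V$, with $q=0$, in place of the squared distance. This subtracts $\frac12|V|^2$ from the right-hand side of the first equation of \eqref{eq:mfg}. Theorem \ref{th:generic} covers both costs, while the other results concern \eqref{eq:cost}.

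\paragraph{Structure of the paper.}
Section \ref{sec:prelim} contains the assumptions, the notion of equilibrium and the main statements. Existence is proved in Section \ref{sec:existence}. Section \ref{sec:critical} analyzes the critical time and Section \ref{sec:generic} proves generic blow-up. Section \ref{sec:examples} treats the three classes of models, and the Appendix collects three technical lemmas.

\section{Preliminaries and main assumptions}\label{sec:prelim}

\begin{framed}
\begin{center}\textbf{Assumptions (A)}\end{center}
\begin{enumerate}[label=(A\arabic*)]
\item $\Omega\subset\R^d$ is open, bounded and connected, with smooth boundary and outer normal $\nu$.
\item $\sigma,T,\kappa>0$ and $\kappa\neq1$.
\item $\overline m\in C^2(\Ob)$ is a probability density vanishing on $\partial\Omega$.
\item $\psi\in C^2(\Ob)$, $\ell\in C^2([0,T]\times\Ob)$, $Q\in C^2(\R^d)$ and $q\in C^2([0,T];\R^d)$.
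\end{enumerate}
\end{framed}

Dividing lengths by $\sqrt{2\sigma}$ and costs by $2\sigma$ reduces everything to $\sigma=\frac12$. We use this normalization in all definitions and proofs. We write $G_t$ for the density of $W_t$.

Since $V$ may be singular, we take as unknown the displacement $Y$, with $Y'=V$. Under $\PP$, let $Z=Z_0+W$, where $Z_0$ has density $\overline m$ and is independent of $W$. Given $Y$, set
\[
X_t=Z_t+Y(t),\qquad \tau=\inf\{t\in[0,T]:X_t\notin\Omega\},\qquad\inf\emptyset=+\infty .
\]
A pair $(Y,f)$ is \emph{admissible} if:
\begin{itemize}
\item $Y:[0,T]\to\R^d$ is bounded, $Y(0)=0$, and $Y$ is locally Lipschitz outside at most one \emph{exceptional time} in $(0,T]$;
\item the law of $\tau$ has no atom in $[0,T]$;
\item $f$ is bounded and measurable on $[0,T]\times\Omega$, and uniformly Lipschitz in $x$.
\end{itemize}
The second condition is automatic for Lipschitz $Y$. We extend $\psi$ and $f(t,\cdot)$ to bounded Lipschitz functions on $\R^d$, and put $N=\|\psi\|_\infty+\|f\|_\infty+\|Df\|_\infty$.

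We use the Hopf--Cole transformation, as in \cite{Gue}. Let $\cost=\int_0^{\tau\wedge T}f(r,X_r)\,dr+\psi(X_{\tau\wedge T})$. Let $\phi(t,x)$ be the expectation of $e^{-\cost}$ for the same problem started from $X_t=x$ at time $t$. Define
\[
\eta(t,x)\,dx=\E\big[\phi(0,X_0)^{-1}e^{-\int_0^tf(r,X_r)dr};\,X_t\in dx,\ \tau>t\big],\qquad u=-\log\phi,\qquad m=\phi\eta .
\]
Away from the exceptional time, the Feynman--Kac formula gives
\begin{equation}\label{eq:linear}
\partial_t\phi+\tfrac12\Delta\phi+Y'\cdot D\phi=f\phi,\qquad
\partial_t\eta-\tfrac12\Delta\eta+Y'\cdot D\eta=-f\eta,
\end{equation}
with $\phi=e^{-\psi}$ and $\eta=0$ on $\partial\Omega$. On compact time intervals avoiding that time, $\phi$ and $\eta$ belong to $W^{2,1}_p$ up to the boundary for all $p<\infty$ \cite[Chapter IV]{LSU}, and hence are continuous in time with values in $C^1(\Ob)$. On such intervals we may define
\[
B(t)=\int_\Omega\eta\,D\phi\,dx=-\int_\Omega Du\,m\,dx,\qquad \xi=q+\kappa B .
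\]

The agent's problem is meaningful for every admissible pair. The agent gives $Z$ a drift $\beta=\alpha-V$ and pays $\E[\frac12\int_0^{\tau\wedge T}|\beta|^2dt+\cost]$. By the entropy form of Girsanov's theorem \cite{Fol} and Gibbs' inequality, the optimal law is
\[
d\PP^*=\phi(0,X_0)^{-1}e^{-\cost}\,d\PP ,
\]
under which $Z$ has drift $-Du(t,X_t)\mathbf 1_{\{t<\tau\}}$. Thus $m_t$ is the density of the surviving agents and $M(t)=\PP^*(\tau>t)$. If $[a,b]$ avoids the exceptional time, then
\begin{equation}\label{eq:intB}
\int_a^bB\,dt=\E^*[Z_{b\wedge\tau}-Z_{a\wedge\tau}].
\end{equation}

\begin{definition}
An \emph{equilibrium} is an admissible pair with $f=\ell+Q*m$ such that, on $\{t:\kappa M(t)\neq1\}$, the function $Y$ is $C^1$ and $V=Y'$ satisfies $(1-\kappa M)V=\xi$. It is \emph{regular} if $Y\in C^1([0,T])$.
\end{definition}

An equilibrium solves \eqref{eq:mfg} away from the critical times. If $Y$ is absolutely continuous, it is a Nash equilibrium of the original game \eqref{eq:cost}, with integrable controls. Our main results are the following; Assumptions (A) are in force in all of them.

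\begin{theorem}[Existence of Nash equilibria]\label{th:existence}
There exists an equilibrium. Moreover:
\begin{enumerate}[label=(\roman*)]
\item Every equilibrium has at most one critical time. It is regular if it has none, in particular if $\kappa<1$.
\item Let $\kappa>1$ and $\ell,Q\geq0$. There is $T_0$, depending only on $\sigma,\kappa,\Omega$ and bounds for the supremum norms of $\ell,Q,\psi$, such that every equilibrium has $M(T)<1/\kappa$ when $T>T_0$.
\item For every equilibrium, $\xi$ extends continuously to $[0,T]$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Generic blow-up]\label{th:generic}
Let $\kappa>1$ and fix all data except $(q,\ell)$. For $(q,\ell)$ in a residual subset of $C^2([0,T];\R^d)\times C^2([0,T]\times\Ob)$, every equilibrium with $M(T)<1/\kappa$ has unbounded $V$. Likewise, for the product cost and a residual set of $(q,\ell)$, no solution with bounded $V$ has $M(T)<1/\kappa$.
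\end{theorem}

\begin{theorem}[The blow-up law]\label{th:law}
Suppose that an equilibrium has a critical time $t_*$ and that $\xi_*:=\xi(t_*)\neq0$. Then $Y$ is absolutely continuous on $[0,T]$ and, as $s\downarrow0$,
\[
V(t_*-s)=-\sqrt{\frac{\sigma\log\log(1/s)}{s}}\,\Big(\frac{\xi_*}{|\xi_*|}+o(1)\Big),\qquad
M(t_*-s)-\frac1\kappa\sim\frac{|\xi_*|}{\kappa}\sqrt{\frac{s}{\sigma\log\log(1/s)}} .
\]
If $t_*<T$, then $|V(t)|\to\infty$ and $V(t)/|V(t)|\to\xi_*/|\xi_*|$ as $t\downarrow t_*$.
\end{theorem}

\begin{theorem}[Sufficient conditions for $\xi(t_*)\ne0$]\label{th:examples}
Let $\kappa>1$. In each of the following cases, $\xi(t_*)\ne0$ for every equilibrium with a critical time $t_*$.
\begin{enumerate}[label=(\alph*)]
\item \emph{Strong preferred velocity:} $\min|q|>C_*\sqrt{1+\max|q|}$, where $C_*$ depends only on the data other than $q$.
\item \emph{Corridor:} $d=1$, $\ell=Q=q=0$ and $\psi$ is strictly monotone.
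\item \emph{Weak costs:} $(q,\ell,Q,\psi)=\eps(q_0,\ell_0,Q_0,\psi_0)$ with $\eps>0$ small, under the following condition. The Dirichlet heat flow $m^0$ of $\overline m$ has mass $1/\kappa$ at a time $t_0<T$, and
\[
\xi^0:=q_0(t_0)-\kappa\int_\Omega Du^0(t_0)\,m^0_{t_0}\,dx\neq0 ,
\]
where $-\partial_tu^0-\sigma\Delta u^0=\ell_0+Q_0*m^0$, with $u^0=\psi_0$ on $\partial\Omega$ and at time $T$.
\end{enumerate}
In case (c) every equilibrium has a critical time.
\end{theorem}

For example, if $t_0<T$, then (c) applies to $q_0=\ell_0=Q_0=0$ and $\psi_0(x)=v\cdot x$ for any $v\neq0$, since then $\xi^0=-v$.

\section{Existence of Nash equilibria}\label{sec:existence}

Until Section \ref{sec:layer}, the constants $C,c>0$ depend only on $\Omega,T,\kappa,\overline m$ and an upper bound for $N$. They never depend on $Y$. In particular
\[
c\le\phi\le C,\qquad|\phi-1|\le CN,\qquad 0\le\eta\le C,\qquad c\le d\PP^*/d\PP\le C .
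\]

\subsection{A priori regularity estimates}

\begin{lemma}\label{le:mass}
For an admissible pair, $M$ is continuous and the following hold.
\begin{enumerate}[label=(\alph*)]
\item $M(t)-M(t+h)\ge c(h)M(t)$, with $c(h)>0$ independent of $Y$.
\item $M(a)-M(b)\le C\big(\sqrt{b-a}+\sup_{[a,b]}|Y-Y(a)|\big)$.
\item $M(t)\le C\,\PP\big(|W_t|\ge|Y(t)|-\operatorname{diam}\Omega\big)$.
\item If $Y$ has one-sided limits at the exceptional time, it is continuous there.
\end{enumerate}
\end{lemma}
\begin{proof}
Continuity holds because $\tau$ has no atom. Since $\PP^*$ and $\PP$ are comparable, it suffices to prove (a)--(c) under $\PP$. Then (a) follows from $\sup_z\PP(z+W_h\in\Omega)<1$. For (b), the density of the survivors is bounded, and the points of $\Omega$ within distance $\rho$ of $\partial\Omega$ have volume at most $C\rho$. For (c), survival requires $X_t\in\Omega$.

For (d), let $\bar t$ be the exceptional time. Suppose that $j=Y(\bar t)-Y(\bar t-)$ or $j=Y(\bar t+)-Y(\bar t-)$ is nonzero. Choose a nonempty open $U\subset\Omega$ with $(U+j)\cap\Ob=\emptyset$. By the support theorem, the event $\{\tau\ge\bar t,\ Z_{\bar t}+Y(\bar t-)\in U\}$ has positive probability. On it $\tau=\bar t$, a contradiction.
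\end{proof}

Fix $r_0>0$ such that $\Omega^c$ is a union of closed balls of radius $r_0$, and call any such union an \emph{$r_0$-set}. This class is stable under unions, closure, translations and dilations by factors at least one. By Lemma \ref{le:perimeter}, its members have uniformly bounded local perimeter.

We work in the moving frame and write $\eta_t(z)=\eta(t,z+Y(t))$, extended by zero. We denote by $d_K$ the distance to a set $K$.

\begin{lemma}\label{le:bv}
Let $t$ be non-exceptional, $a\geq0$ and $0<h\le t-a\le3h$. Let $K$ contain $\Omega^c-Y(r)$ for all $r\in[a,t]$. Then
\begin{equation}\label{eq:bv}
\|D(\eta_t-G_{t-a}*\eta_a)\|_{L^1}\le\frac C{\sqrt h}\int\eta_a(x)\big(h+e^{-d_K(x)^2/(Ch)}\big)dx .
\end{equation}
Moreover,
\begin{equation}\label{eq:Bbound}
|B(t)|\le CN\min\big\{t^{-1/2},\,1+\|D\eta_0\|_\infty\big\}.
\end{equation}
\end{lemma}
\begin{proof}
Let $b$ be a Brownian bridge on $[a,t]$ vanishing at both ends, and put $\gamma_r=x+\frac{r-a}{t-a}(z-x)+b_r$. Then
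\[
\eta_t(z)=\int\eta_a(x)\,G_{t-a}(z-x)\,\E\big[w(z)(1-\mathbf 1_{E}(z))\big]dx ,
\]
where
\[
w(z)=e^{-\int_a^tf(r,\gamma_r+Y(r))dr},\qquad E=\{z:\gamma_r+Y(r)\notin\Omega\text{ for some }r\in(a,t]\}.
\]
Fix $x$ and $b$. We have $|1-w|+|Dw|\le Ch$, so $G_{t-a}(\cdot-x)(1-w)$ has total variation at most $C\sqrt h$.

The set $E$ is a union of translated dilates of $\Omega^c$, so it is an $r_0$-set. It lies in $\{|z-x|\ge d_K(x)-\max|b|\}$. We cover it by cubes of side $\sqrt h$ and apply Lemma \ref{le:perimeter} around each cube. This bounds the total variation of $G_{t-a}(\cdot-x)w\mathbf 1_E$ by
\[
Ch^{-1/2}\exp\big(-(d_K(x)-\max|b|)_+^2/(Ch)\big).
\]
Since $\max|b|/\sqrt h$ has Gaussian tails, averaging proves \eqref{eq:bv}.

Integration by parts gives $B=-\int(\phi-1)D\eta$, so $|B(t)|\le CN\|D\eta_t\|_{L^1}$. Taking $a=0$, $h=t$ and $K=\R^d$ in \eqref{eq:bv} gives the first bound in \eqref{eq:Bbound}. For the second, write
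\[
\eta_t(z)=\E\big[\eta_0(z-W_t)\,w(z)(1-\mathbf 1_E(z))\big],
\]
where $w$ and $E$ are now built from $\gamma_r=z-W_t+W_r$, $r\in[0,t]$. The $r_0$-set $E$ has its complement inside a translate of $\Omega$. Its total perimeter is therefore at most $C$, and the bound follows.
\end{proof}

\begin{lemma}\label{le:bounded}
Let $(Y,f)$ be admissible. Suppose that $Y$ is locally Lipschitz on $\{\kappa M\ne1\}$ and that $|1-\kappa M||Y'|\le|q|+\kappa|B|$ a.e. Then any critical time satisfies $t_*\ge c/(1+\|q\|_\infty)$. Moreover $|B|\le C_qN$, where $C_q$ depends also on a bound for $\|q\|_\infty$.
\end{lemma}
\begin{proof}
Let $[0,t_1]$ be the largest initial interval on which $|1-\kappa M|\ge|1-\kappa|/2$. On it, \eqref{eq:Bbound} gives $|Y(t)|\le C(\|q\|_\infty t+\sqrt t)$. By Lemma \ref{le:mass}(b), either $t_1=T$ or $t_1\ge c/(1+\|q\|_\infty)$. This proves the first statement.

Let $x\in\Omega$ and $\rho=\operatorname{dist}(x,\partial\Omega)$. Since $|Y(t)|\le C_q\sqrt t$ on $[0,t_1]$, the function $\phi(t,z+Y(t))$ solves a backward heat equation with bounded potential for $t\le c_q\rho^2$ and $|z-x|\le\rho/2$. The interior gradient estimate gives $|D\phi(0,x)|\le C_q/\rho$. As $\overline m(x)\le C\rho$, the function $\eta_0=\overline m/\phi(0,\cdot)$ has gradient at most $C_q$. We conclude by \eqref{eq:Bbound}.
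\end{proof}

\subsection{Stability}

\begin{proposition}\label{pr:stability}
Let $(Y_n,f_n)$ be admissible pairs with exit costs $\psi_n\to\psi$ in $C^2$ and with $N$ uniformly bounded. Suppose that $Y_n$ is locally Lipschitz on $\{\kappa M_n\neq1\}$ and that $|1-\kappa M_n||Y_n'|\le C_0$ a.e. Then, along a subsequence, there is an admissible pair $(Y,f)$ such that:
\begin{enumerate}[label=(\roman*)]
\item $M_n\to M$ uniformly, $Y_n\to Y$ pointwise, and $f_n\to f$ weakly$^*$ in $L^\infty$;
\item $\tau_n\to\tau$, $X^n_{\tau_n\wedge T}\to X_{\tau\wedge T}$ and $\cost_n\to\cost$ in probability, and $m_{n,t}\to m_t$ weakly for each $t$;
\item on each compact interval $I\subset\{\kappa M\neq1\}$, the $Y_n$ are equi-Lipschitz for large $n$, and $\int_IB_n\to\int_IB$.
\end{enumerate}
\end{proposition}
\begin{proof}
Fix $\delta>0$ and split $[a,b]$ according to whether $\kappa M_n$ is above $1+\delta$, below $1-\delta$, or in between. Lemma \ref{le:mass}(b) gives
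\[
M_n(a)-M_n(b)\le2\delta/\kappa+C\big(\sqrt{b-a}+C_0(b-a)/\delta\big).
\]
So the $M_n$ are equicontinuous, and we may assume that they converge uniformly to some $M_\infty$. By Lemma \ref{le:mass}(a), $\kappa M_\infty=1$ at no more than one time $t_*$, and $t_*>0$ because $\kappa\ne1$. If there is no such time, put $t_*=T$ in the rest of the proof.

The $Y_n$ are uniformly bounded. This follows from Lemma \ref{le:mass}(c) while $\kappa M_n\ge\frac12$, and from $|Y_n'|\le2C_0$ afterwards. They are also eventually equi-Lipschitz on compact subsets of $\{\kappa M_\infty\ne1\}$. We may therefore assume that $Y_n\to Y$ locally uniformly on this set, that $Y_n(t_*)\to Y(t_*)$, and that $f_n\to f$ weakly$^*$.

\step{Claim: $\PP(\tau=t_*)=0$ and $\tau_n\to\tau$ in probability.}
Almost surely, neither $X_{t_*}$ nor $X_T$ lies on $\partial\Omega$. At a stopping time other than $t_*$ and $T$ at which $X\in\partial\Omega$, the process leaves $\Ob$ immediately, since $\partial\Omega$ is smooth and $Y$ is locally Lipschitz. Apply this to the first visit to $\Omega^c$ after each rational time. We obtain $\tau=\inf\{t:X_t\notin\Ob\}$ almost surely, and hence $\limsup\tau_n\le\tau$.

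By locally uniform convergence, every limit point of $(\tau_n)$ is then either $\tau$ or $t_*$. In particular $\tau_n\to t_*$ on $\{\tau=t_*\}$. Equicontinuity of the $M_n$ gives $\sup_n\PP(|\tau_n-t_*|\le h)\to0$ as $h\to0$. The claim follows.

\medskip
Thus $(Y,f)$ is admissible and the exit positions converge. The $f_n$ are equi-Lipschitz in $x$, so their weak$^*$ convergence implies $\cost_n\to\cost$ in probability. Since $\phi_n(0,X_0)=\E[e^{-\cost_n}\mid X_0]$, the uniformly bounded densities $d\PP_n^*/d\PP$ converge in probability to $d\PP^*/d\PP$. This gives $M_\infty=M$, the convergence of $m_{n,t}$ and, by \eqref{eq:intB}, that of $\int_IB_n$.
\end{proof}

\subsection{Solvability of system \eqref{eq:mfg}}

\begin{proof}[Proof of Theorem \ref{th:existence}, except (iii)]
Let $g_n(r)=r/\max(r^2,n^{-2})$, and let $\pi_n$ be the projection onto the closed ball of radius $n$ in $\R^d$. To a pair $(V,f)\in C([0,T];\R^d)\times C([0,T];C^1(\Ob))$, with $Y=\int_0^\cdot V$, associate
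\[
\big(g_n(1-\kappa M)\,\pi_n(\xi),\ \ell+Q*m\big).
\]
This map takes values in a fixed bounded set. It is continuous and compact by the $W^{2,1}_p$ estimates for \eqref{eq:linear}. Schauder's theorem gives a fixed point $(V_n,f_n)$.

We have $|1-\kappa M_n||V_n|\le|\xi_n|$, so the $\xi_n$ are uniformly bounded by Lemma \ref{le:bounded}. Let $(Y,f)$ be given by Proposition \ref{pr:stability}. Then $f=\ell+Q*m$. On a compact interval in $\{\kappa M\neq1\}$ both truncations are inactive for large $n$, so $(1-\kappa M_n)V_n=\xi_n$ there. Passing to the weak limit gives $(1-\kappa M)Y'=\xi$. Since $\xi$ is continuous on this interval, $(Y,f)$ is an equilibrium.

Statement (i) follows from Lemma \ref{le:mass}(a). For (ii), choose $T_1$ with $|\Omega|(2\pi T_1)^{-d/2}=\frac12$ and let $T\ge T_1$. From any starting point, $\tau\le T_1$ with probability at least $\frac12$. Hence $\phi(0,\cdot)\ge\frac12e^{-T_1\|f\|_\infty-\|\psi\|_\infty}$. Since $f\ge0$,
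\[
M(T)\le2e^{T_1\|f\|_\infty+2\|\psi\|_\infty}|\Omega|(2\pi T)^{-d/2}.
\]
This is less than $1/\kappa$ for large $T$, because $\|f\|_\infty\le\|\ell\|_\infty+\|Q\|_\infty$.
\end{proof}

\section{Behaviour at the critical time}\label{sec:critical}

\subsection{Oscillation of the momentum}

The next estimate holds however irregular $Y$ is. It says that $B$ varies little over a short time $h$, unless a mass of order $\sqrt h$ is absorbed.

\begin{proposition}\label{pr:osc}
There is a nondecreasing function $\omega$ with $\omega(0+)=0$, depending on the same quantities as $C$, with the following property. Let $(Y,f)$ be admissible, let $0<2h\le t_1<t_2\le\min(t_1+2h,T)$, and put $\delta=M(t_1-2h)-M(t_2)$. Then, for all non-exceptional $t,t'\in[t_1,t_2]$,
\[
|B(t)-B(t')|\le N\,\omega\big(\delta/\sqrt h+\sqrt h\big).
\]
\end{proposition}
\begin{proof}
Put $a=t_1-h$ and $\varphi_t(z)=\phi(t,z+Y(t))-1$. Let $K$ be the closure of $\bigcup_{r\in[a,t_2]}(\Omega^c-Y(r))$. A path started at $z$ must travel a distance $d_K(z)$ to be absorbed before $t_2$. The Markov property therefore gives
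\[
|\varphi_t-G_{t_2-t}*\varphi_{t_2}|\le CN\big(h+e^{-d_K^2/(Ch)}\big).
\]
In $B(t)=-\int\varphi_tD\eta_t$, first replace $\eta_t$ by $G_{t-a}*\eta_a$, using \eqref{eq:bv}. Then replace $\varphi_t$ by $G_{t_2-t}*\varphi_{t_2}$, using the last bound and the fact that $d_K$ is $1$-Lipschitz. The resulting integral is $-\int\varphi_{t_2}D(G_{t_2-a}*\eta_a)$, which does not depend on $t$. Hence
\begin{equation}\label{eq:osc}
|B(t)-B(t')|\le CN\Big(\sqrt h+\frac1{\sqrt h}\int\eta_a\,e^{-d_K^2/(Ch)}dx\Big).
\end{equation}

Fix $L\ge1$. Each $\{d_K\le\rho\}$ is an $r_0$-set whose complement lies in a translate of $\Omega$, so its perimeter is at most $C$. By the coarea formula,
\[
\int_{\{d_K>L\sqrt h\}}e^{-d_K^2/(Ch)}dx\le C\sqrt h\,e^{-L^2/C}.
\]
Together with $\eta_a\le CG_h*\eta_{a-h}$ and $\eta\le C$, this also yields
\[
\int_{\{d_K\le L\sqrt h\}}\eta_a\,dx\le C\int_{\{d_K\le2L\sqrt h\}}\eta_{a-h}\,dx+C\sqrt h\,e^{-L^2/C}.
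\]
If $d_K(x)\le2L\sqrt h$, then for some $r\in[a,t_2]$ the set $\Omega^c-Y(r)$ contains a ball of radius $c\sqrt h$ within distance $3L\sqrt h$ of $x$. Since $r-(a-h)\in[h,4h]$, a path started from $x$ at time $a-h$ is absorbed by time $t_2$ with probability at least $c_L>0$. The last integral is thus at most $C_L\delta$.

The right-hand side of \eqref{eq:osc} is therefore at most $CN(\sqrt h+C_L\delta/\sqrt h+e^{-L^2/C})$. Taking the infimum over $L$ defines $\omega$.
\end{proof}

\subsection{The density near the boundary}\label{sec:layer}

Fix an equilibrium with a critical time $t_*$. In the rest of this section constants may depend on it, and $s,S,s_0$ are small positive numbers. Set
\[
\mu(s)=M(t_*-s)-1/\kappa .
\]
Whenever $Y(t_*-)$ exists, we also set
\[
A(s)=Y(t_*-)-Y(t_*-s),\qquad\Omega_s=\Omega+A(s),\qquad n_s(z)=\eta(t_*-s,z-A(s)).
\]
In the variable $z=X+A$, the paths under $\PP$ are Brownian and the domain $\Omega_s$ tends to $\Omega$. With $F=\|f\|_\infty$, time reversal gives, for $s<S$,
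\begin{equation}\label{eq:reverse}
n_s(z)=\E\big[n_S(z+W_{S-s})\,e^{-I};\ z+W_{r-s}\in\Omega_r\text{ for all }r\in[s,S]\big],\qquad|I|\le F(S-s).
\end{equation}
We measure the density near the boundary by
\[
p_S=e^{FS}G_S*n_S,\qquad R(S)=\int_{\partial\Omega}e^{-\psi}p_S\,d\mathcal H^{d-1}.
\]
The function $p_S$ is positive, bounded and $C/\sqrt S$-Lipschitz. It is continuous in $S$, and nondecreasing in $S$ by \eqref{eq:reverse}. Convolving \eqref{eq:reverse} with $G_s$ gives
\begin{equation}\label{eq:prep}
p_s(x)=e^{Fs}\,\E\big[n_S(x+W_S)\,e^{-I};\ x+W_r\in\Omega_r\text{ for all }r\in[s,S]\big].
\end{equation}
By Lemma \ref{le:upper}, it follows that
\begin{equation}\label{eq:depletion}
p_s(x)\le C\exp\Big(-\frac14\int_s^{s_0}\PP(x+W_r\notin\Omega_r)\frac{dr}r\Big).
\end{equation}

Let $\Pi(z)$ be the probability that the constraint in \eqref{eq:reverse} fails. For $s\le S/2$, the derivative bounds for the heat kernel give
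\begin{equation}\label{eq:compare}
e^{-2FS}p_S(x)-C\Pi(z)-C\frac{|z-x|+\sqrt s}{\sqrt S}\ \le\ n_s(z)\ \le\ p_S(x)+C\frac{|z-x|+\sqrt s}{\sqrt S}.
\end{equation}
Finally,
\begin{equation}\label{eq:mu}
\mu(s)=\int n_s(z)k_s(z)\,dz,\qquad k_s(z)=\E\Big[e^{-\int_{t_*-s}^\tau f\,dr-\psi(X_\tau)};\ \tau<t_*\Big],
\end{equation}
where the path starts from $z$ at time $t_*-s$.

Write $z=x+\rho\nu(x)$ with $x\in\partial\Omega$, and put $A^*(s)=\sup_{r\le s}|A(r)|$ and $\tilde y(s)=A^*(s)+\sqrt s$. Then $n_s(z)=0$ for $\rho>A^*(s)$, and $k_s(z)\le C\exp(-(|\rho|-A^*(s))_+^2/(Cs))$. Points of $\Omega$ outside a fixed tubular neighbourhood of $\partial\Omega$ contribute $O(e^{-c/s})$ to \eqref{eq:mu}. Integrating \eqref{eq:compare} in $\rho$ gives
\begin{equation}\label{eq:muupper}
\mu(s)\le C\tilde y(s)\big(R(S)+\tilde y(s)/\sqrt S\big)\qquad\text{for small }s\le S/2 .
\end{equation}

\begin{lemma}\label{le:liminf}
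For every equilibrium with a critical time, $\liminf_{s\downarrow0}\mu(s)/\sqrt s=0$.
\end{lemma}
\begin{proof}
Suppose that $\mu(s)\ge c\sqrt s$ for small $s$. Since $\xi$ is bounded, $|V(t_*-s)|\le C/\sqrt s$. Hence $Y(t_*-)$ exists and $\tilde y(s)\le C\sqrt s$. The exterior ball condition then gives $\PP(x+W_r\notin\Omega_r)\ge c$ for $x\in\partial\Omega$. By \eqref{eq:depletion}, $R(S)\to0$. Letting $s\to0$ and then $S\to0$ in \eqref{eq:muupper} gives $\mu(s)=o(\sqrt s)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:existence}(iii)]
Only the critical time needs attention. Apply Proposition \ref{pr:osc} with $t_1=t_*-h$ and $t_2=\min(t_*+h',T)$. As $h'\downarrow0$ we have $\delta\to\mu(3h)$. By Lemma \ref{le:liminf}, $\mu(3h)/\sqrt h$ tends to zero along a sequence $h\to0$. So the oscillation of $B$ on punctured neighbourhoods of $t_*$ tends to zero.
\end{proof}

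\subsection{The iterated logarithm}

\begin{proof}[Proof of Theorem \ref{th:law}]
By continuity of $\xi$, the direction of $V=\xi/(1-\kappa M)$ converges on each side of $t_*$, and $|V|\to\infty$. On each side, one component of $V$ is therefore comparable to $|V|$. Since $Y$ is bounded, $V$ is integrable. By Lemma \ref{le:mass}(d), $Y$ is absolutely continuous. It remains to prove the asymptotics before $t_*$.

Put $e=-\xi_*/|\xi_*|$ and $\beta_0=|\xi_*|/\kappa$, and define
\[
y(s)=\int_0^s\frac{\beta_0}{\mu(r)}\,dr,\qquad\lambda(s)=\frac{y(s)}{\sqrt s},\qquad\Sigma_b(s,S)=\int_s^Se^{-b^2\lambda(r)^2/2}\,\frac{dr}r .
\]
The function $y$ is finite, increasing and concave. We have $V(t_*-s)=y'(s)(e+o(1))$ and $A(s)=y(s)(e+o(1))$. We abbreviate $\Sigma_b(s)=\Sigma_b(s,s_0)$; changing $s_0$ changes this by a constant.

For $x\in\partial\Omega$ let $a(x)=e\cdot\nu(x)$. For $|\rho|$ small, the signed distance from $x+\rho\nu(x)$ to $\partial\Omega_r$, taken negative inside, is
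\begin{equation}\label{eq:dist}
\rho-(a(x)+o(1))\,y(r)\qquad\text{as }r\to0,\text{ uniformly in }x\text{ and }\rho .
\end{equation}

\step{Claim 1: $R(s)\to0$ and $\lambda(s)\to\infty$.}
A free path which lies outside $\Ob$ at time $t_*$ has been absorbed earlier. Using the Lipschitz bound for $p_s$, we get
\[
\mu(s)\ge c\int_{\Omega^c}p_s\,dz\ge c\sqrt s\int_{\partial\Omega}p_s^2\ge c\sqrt s\,R(s)^2 .
\]
Since $R$ is monotone, Lemma \ref{le:liminf} gives $R(0+)=0$. By \eqref{eq:muupper}, $\mu=o(y+\sqrt s)$. Hence the derivative of $(y+\sqrt s)^2$, which is at least $2\beta_0(y+\sqrt s)/\mu$, tends to infinity. This gives $\lambda\to\infty$.

\step{Claim 2: the following estimates hold, with constants depending on $a_1$ and $b$.}
\begin{align}
&p_s(x)\le Ce^{-c\Sigma_b(s)}&&\text{if }a(x)\le a_1<b,\ a_1\ge0,\label{eq:pup}\\
&R(s)\ge ce^{-C\Sigma_b(s)}&&\text{if }0<b<1,\label{eq:Rlow}\\
&\sup\{p_s(x):a(x)\le a_1\}=o(R(s))&&\text{if }0<a_1<1,\label{eq:conc}\\
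&R(s)\ge(1-o(1))R(S)-C\Sigma_b(s,2S)&&\text{if }0<b<1,\ s<S,\ S\to0.\label{eq:Rloss}
\end{align}
If $a(x)\le a_1$, then by \eqref{eq:dist} the set $\Omega_r^c$ contains a ball of radius $\sqrt r$ within distance $(a_1+o(1))y(r)$ of $x$. Since $\lambda\to\infty$, this gives $\PP(x+W_r\notin\Omega_r)\ge ce^{-b^2\lambda(r)^2/2}$. Now \eqref{eq:pup} follows from \eqref{eq:depletion}.

Next let $b<b_1<a_2<1$. The cap $\Gamma=\{a\ge a_2\}$ has positive surface measure, because $a=1$ at a point of $\partial\Omega$ maximizing $e\cdot x$. For $x\in\Gamma$ and $r\le s_0$ small, the closed ball of centre $x$ and radius $b_1y(r)$ lies in $\Omega_r$. For $r=s_0$ these balls fill a compact set, on which $n_{s_0}\ge c$. Thus \eqref{eq:prep} and Lemma \ref{le:lower} give, for $x\in\Gamma$,
\[
p_s(x)\ge ce^{-C\Sigma_b(s)},\qquad p_s(x)\ge e^{-2FS}p_S(x)-C\Sigma_b(s,2S).
\]
The first inequality proves \eqref{eq:Rlow}.

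By Claim 1 and \eqref{eq:Rlow}, $\Sigma_b(s)\to\infty$ for each $b<1$. Since $\lambda\to\infty$, we also have $\Sigma_{b'}(s)=o(\Sigma_b(s))$ for $b<b'<1$. Take $a_1<b<b'<1$, and use \eqref{eq:pup} with $b$ and \eqref{eq:Rlow} with $b'$. This proves \eqref{eq:conc}. Integrating the second inequality over $\Gamma$ and using \eqref{eq:conc} proves \eqref{eq:Rloss}.

\medskip
Starting from a small $S_0$, define $R_n=R(S_n)$ and $y(S_{n+1})=R_n^2\sqrt{S_n}$. Since $\lambda\ge1$, we have $S_{n+1}\le R_n^4S_n$. Hence $S_n\to0$ and $S_{n+1}/S_n\to0$.

\step{Claim 3: $R_{n+1}/R_n\to1$, and $\Sigma_b(S_{n+1},2S_n)=o(R_n)$ for every $b>0$.}
For $s\le S_{n+1}$, estimate \eqref{eq:muupper} with $S=S_n$ gives $\mu(s)\le Cy(s)R_n$, that is $yy'\ge c/R_n$. Hence $\lambda^2\ge c/R_n$ on $(0,S_{n+1}]$. Since $y$ increases, the same bound holds on $(0,2S_{n+1}]$ with a smaller $c$.

On $[S_{n+1},2S_n]$ we thus have both $\lambda(r)^2\ge c/R_{n-1}$ and $\lambda(r)^2\ge R_n^4S_n/r$. We use each bound for half of the exponent. With $L_n=\log(1/R_n)$, we obtain
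\begin{equation}\label{eq:block}
\Sigma_b(S_{n+1},2S_n)\le e^{-c_b/R_{n-1}}\int_0^{2S_n}e^{-b^2R_n^4S_n/(4r)}\frac{dr}r\le C_bL_n\,e^{-c_b/R_{n-1}} .
\end{equation}
Inserting this in \eqref{eq:Rlow} gives $L_{n+1}\le C+\sum_{j\le n}\eps_jL_j$ with $\eps_j\to0$. If $L_{n+1}>2L_n$ for all large $n$, the right-hand side would be $o(L_n)$, which is absurd. So $R_n\ge R_{n-1}^2$ for infinitely many $n$.

For such an $n$, the right-hand side of \eqref{eq:block} is at most $C_bL_ne^{-c_b/\sqrt{R_n}}=o(R_n)$. Then \eqref{eq:Rloss} gives $R_{n+1}\ge(1-o(1))R_n$, and in particular $R_{n+1}\ge R_n^2$ once $n$ is large. By induction these estimates hold for all large $n$, which proves the claim.

\medskip
Since $R$ is monotone and $S_{n+1}/S_n\to0$, Claim 3 shows that $R$ is slowly varying at zero.

\step{Claim 4: $\mu(s)\sim y(s)R(s)$.}
Let $s\in[S_{n+2},S_{n+1}]$, $S=S_n$ and $y=y(s)$. Then $R(s)\sim R_n$, $y/\sqrt S\le R_n^2$ and $\sqrt s=o(y)$. Fix a small $\eps>0$ and write $z=x+\rho\nu(x)$ in \eqref{eq:mu}. For $|\rho|\le2y$ the Jacobian is $1+o(1)$. In the same range $k_s(z)\le e^{-\psi(x)}+o(1)$, because the path stays within $o(1)$ of $x$ with probability tending to one.

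For the upper bound, the part with $a(x)<\frac12$ is $o(yR_n)$, by \eqref{eq:conc} and the argument for \eqref{eq:muupper}. Let $a(x)\ge\frac12$. If $\rho<-\eps y$, then \eqref{eq:dist} shows that $z$ is at distance at least $|\rho|$ from $\Omega_r^c$ for all $r\le s$. So $k_s(z)\le Ce^{-\rho^2/(Cs)}$, and this part is $o(yR_n)$ as well. If $\rho>(1+\eps)y$, then $n_s(z)=0$. In the remaining range \eqref{eq:compare} gives $n_s(z)\le p_S(x)+CR_n^2$. Hence
\[
\mu(s)\le(1+2\eps+o(1))\,yR_n .
\]

For the lower bound, keep only $a(x)\ge1-\eps$ and $\eps y\le\rho\le(1-3\eps)y$. The free path from $z$ ends outside $\Ob$ with probability tending to one, so $k_s(z)=e^{-\psi(x)}+o(1)$. By \eqref{eq:dist}, $z$ is at distance at least $\eps y(r)$ from $\Omega_r^c$ for all $r\in[s,S]$. Lemma \ref{le:lower} and Claim 3 give
\[
\Pi(z)\le C\Sigma_{\eps/3}(S_{n+2},2S_n)=o(R_n).
\]
By \eqref{eq:compare} and \eqref{eq:conc}, we get $\mu(s)\ge(1-4\eps-o(1))\,yR_n$. Since $\eps$ is arbitrary, the claim follows.

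\medskip
Claim 4 says that $(y^2)'\sim2\beta_0/R$. By Karamata's theorem on integrals of slowly varying functions \cite[Section 1.5]{BGT},
\begin{equation}\label{eq:lambdaR}
\lambda(s)^2\sim2\beta_0/R(s).
\end{equation}

\step{Claim 5: $\lambda(s)^2\sim2\log\log(1/s)$.}
Let $b>1$. Then \eqref{eq:pup} applies on all of $\partial\Omega$, and with \eqref{eq:lambdaR} it gives $\Sigma_b(s)\le C\log\lambda(s)$. By \eqref{eq:lambdaR} and the monotonicity of $R$, there is $s_1$ such that $\lambda(r)\le b\lambda(s)$ for $s\le r\le s_1$. Hence
\[
\log(s_1/s)\,e^{-b^4\lambda(s)^2/2}\le C\log\lambda(s),\qquad\text{so}\qquad\log\log(1/s)\le(b^4+o(1))\lambda(s)^2/2 .
\]
Now let $b<1$, and choose $S>s$ with $R(S)=R(s)/b$. Then $S\to0$ as $s\to0$, and \eqref{eq:Rloss} gives $\Sigma_b(s,2S)\ge cR(s)$. By \eqref{eq:lambdaR} and slow variation, $\lambda(r)^2\ge(b-o(1))\lambda(s)^2$ on $[s,2S]$. Hence
\[
c\lambda(s)^{-2}\le\log(1/s)\,e^{-(b^3-o(1))\lambda(s)^2/2},\qquad\text{so}\qquad\log\log(1/s)\ge(b^3-o(1))\lambda(s)^2/2 .
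\]
Letting $b\to1$ in both estimates proves the claim.

\medskip
Finally, Claim 4 and \eqref{eq:lambdaR} give
\[
y'(s)=\frac{\beta_0}{\mu(s)}\sim\frac{\lambda(s)}{2\sqrt s}\sim\sqrt{\frac{\log\log(1/s)}{2s}} .
\]
This yields both asymptotics for $\sigma=\frac12$. Undoing the rescaling multiplies velocities by $\sqrt{2\sigma}$.
\end{proof}

\section{Generic blow-up}\label{sec:generic}

We use the following form of the Sard--Smale theorem \cite{Sma}; see also \cite[Chapter 5]{Hen}. Let $\mathcal F(w,P)$ be a $C^1$ map between separable Banach spaces, defined on an open set. Suppose that, at each zero, $D_w\mathcal F$ is Fredholm of negative index and $D\mathcal F$ is onto. Then the set of $P$ for which $\mathcal F(\cdot,P)$ has a zero is meagre.

\begin{proof}[Proof of Theorem \ref{th:generic}]
Consider an equilibrium with bounded $V$ and $M(T)<1/\kappa$, and call its critical time $r\in(0,T)$. By Lemma \ref{le:mass}(d), $Y$ is Lipschitz, so $\phi,\eta\in W^{2,1}_p$ on the whole cylinder. We differentiate $M=\int\phi\eta$ and $B=\int\eta D\phi$, use \eqref{eq:linear}, and integrate by parts. The terms containing $V$ cancel, and
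\begin{equation}\label{eq:derivatives}
M'=\frac12\int_{\partial\Omega}\phi\,\partial_\nu\eta,\qquad B'=\frac12\int_{\partial\Omega}\partial_\nu\eta\,D\phi+\int_\Omega m\,Df\,dx .
\end{equation}
Thus $M$ and $B$ are $C^1$, and $M'<0$ on $(0,T]$ by Hopf's lemma. Boundedness of $V$ forces $\xi(r)=0$, and then $V=\xi/(1-\kappa M)$ extends continuously to $r$. The condition $\xi(r)=0$ consists of $d$ extra equations, and we show that they cannot be met generically.

We fix the critical time by the change of variable
\[
\chi_r(s)=\frac{Trs}{rs+(T-r)(T-s)} ,
\]
which is a diffeomorphism of $[0,T]$ sending $T/2$ to $r$. A tilde denotes composition with $\chi_r$. The unknown is
\[
w=(\tilde V,\tilde f,r)\in C([0,T];\R^d)\times C([0,T];C^1(\Ob))\times(0,T).
\]
For any such $w$, the functions $\tilde\phi,\tilde\eta$ solve \eqref{eq:linear} with all terms except the time derivatives multiplied by $\chi_r'$. By the implicit function theorem they depend smoothly on $w$, with values in $W^{2,1}_p$ for a fixed $p>d+2$. This space embeds compactly in $C([0,T];C^1(\Ob))$. Formulas \eqref{eq:derivatives} and the sign of $M'$ hold for every $w$.

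Let $\mathcal Ag(s)=\int_0^1g\big(\frac T2+\theta(s-\frac T2)\big)d\theta$, so that $g(s)-g(\frac T2)=(s-\frac T2)\,\mathcal A(g')(s)$. Our equilibrium is a zero of
\[
\mathcal F(w;q,\ell)=\Big(\tilde V+\frac{\mathcal A(\tilde q\,'+\kappa\tilde B')}{\kappa\,\mathcal A(\tilde M')},\quad\tilde f-\tilde\ell-Q*\tilde m,\quad\kappa\tilde M(\tfrac T2)-1,\quad q(r)+\kappa\tilde B(\tfrac T2)\Big).
\]
The denominator is strictly negative on $[0,T]$. Since $q$ and $\ell$ vary in $C^2$, the map $\mathcal F$ is $C^1$, with values in $C([0,T];\R^d)\times C([0,T];C^1(\Ob))\times\R\times\R^d$.

\step{Claim: $D_w\mathcal F$ is Fredholm of index $-d$.}
By \eqref{eq:derivatives} and the compact embedding, $D_w\mathcal F$ is a compact perturbation of
\[
(\delta V,\delta f,\delta r)\mapsto(\delta V+\mathcal L\,\delta f,\ \delta f,\ 0,\ 0),
\]
where the bounded operator $\mathcal L$ comes from the term $\int m\,Df$. This operator has a kernel of dimension $1$ and a cokernel of dimension $1+d$.

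\step{Claim: $D\mathcal F$ is onto.}
Its range is closed by the previous claim. Take $\delta\tilde q(s)=v+(s-\frac T2)g(s)$, with $v\in\R^d$ and $g$ smooth, and take any smooth $\delta\tilde\ell$. The resulting variation of $\mathcal F$ is
\[
\big(g/(\kappa\mathcal A(\tilde M')),\ -\delta\tilde\ell,\ 0,\ v\big).
\]
So the range contains every vector whose third component is zero. It remains to find a variation that changes $M(r)$. We have
\[
1-M(r)=\E\big[\phi(0,X_0)^{-1}e^{-\cost};\ \tau\le r\big].
\]
Add to $f$ a nonzero continuous function of time which is nonnegative and supported in $(r,T)$. This does not change $\cost$ on $\{\tau\le r\}$, and it strictly decreases $\phi(0,\cdot)$ in $\Omega$ at first order. Hence the derivative of $M(r)$ in this direction is nonzero.

\medskip
The Sard--Smale theorem now proves the first statement. For the product cost, replace $f$ by $f-\frac12|V|^2$ in \eqref{eq:linear}. This leaves $Df$ unchanged, and the same proof applies.
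\end{proof}

\section{Modeling applications}\label{sec:examples}

We prove the three cases of Theorem \ref{th:examples} in turn.

\subsection{Strong preferred velocity}
By \eqref{eq:Bbound} and Lemma \ref{le:bounded},
\[
\kappa|B(t_*)|\le Ct_*^{-1/2}\le C_*\sqrt{1+\|q\|_\infty},
\]
with $C_*$ independent of $q$. Since $\xi=q+\kappa B$, this proves (a). In particular, for given costs, every sufficiently large constant $q$ is covered.\qed

\subsection{Evacuation of a corridor}
Suppose that $\psi$ is increasing; the other case is symmetric. Start two paths with the same noise from $x<x'$ at a time $t\notin\{0,t_*\}$. Neither exits at time $t_*$, almost surely. Indeed, this is true under $\PP$, and $\eta>0$ in $\Omega$ at all times in $(0,t_*)$.

If the lower path exits first, it does so at the left endpoint. If the upper path exits first, it does so at the right endpoint. So the lower path never pays more than the upper one, and $\phi(t,\cdot)$ is nonincreasing. Hence $B\le0$, and $Y$ is monotone on each side of $t_*$. By Lemma \ref{le:mass}(d), $Y$ is continuous.

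Fix a short interval $[x,x']\subset\Omega$, and let $t$ be close to $t_*$. Since $Y$ is continuous, $\eta(t,\cdot)\ge c$ on $[x,x']$, and both paths survive until $T$ with probability at least $c$. Strict monotonicity of $\psi$ then gives $\phi(t,x)-\phi(t,x')\ge c$. Therefore $B(t)\le-c$, which proves (b).\qed

\subsection{Weak costs}
Let $\eps_n\to0$ and take any corresponding equilibria. It suffices to show that, along a subsequence, they have critical times $t_n$ with $\xi_n(t_n)/\eps_n\to\xi^0$.

By Lemma \ref{le:bounded}, $|\xi_n|\le C\eps_n$. Proposition \ref{pr:stability} gives an admissible limit with zero costs, whose displacement is locally constant away from its critical time. By Lemma \ref{le:mass}(d), $Y\equiv0$. Hence $M_n$ converges uniformly to the mass $M^0$ of $m^0$. For large $n$ there is thus a critical time $t_n$, and $t_n\to t_0$.

Furthermore, $\cost_n/\eps_n$ is bounded and converges in probability to
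\[
\cost^0=\int_0^{\tau\wedge T}(\ell_0+Q_0*m^0)(r,X_r)\,dr+\psi_0(X_{\tau\wedge T}).
\]
By It\^o's formula,
\[
\frac1{\eps_n}\Big(\frac{d\PP_n^*}{d\PP}-1\Big)\to-\big(\cost^0-u^0(0,X_0)\big)=-\int_0^{\tau\wedge T}Du^0(r,X_r)\cdot dW_r
\]
boundedly in probability. Since $Z$ is a $\PP$-martingale, \eqref{eq:intB} gives, for $a<b<t_0$,
\[
\frac1{\eps_n}\int_a^bB_n\,dt\to\int_a^bB^0\,dt,\qquad B^0(t):=-\int_\Omega Du^0\,m^0_t\,dx .
\]
The function $B^0$ is continuous and $M^0$ is Lipschitz. By Proposition \ref{pr:osc}, the oscillation of $B_n/\eps_n$ on $[t_0-h,t_0+h]$ is therefore at most $C\omega(C\sqrt h)$ for large $n$. Letting $n\to\infty$ and then $h\to0$ gives $B_n(t_n)/\eps_n\to B^0(t_0)$. This proves (c).\qed

\section{Appendix}

\begin{lemma}\label{le:perimeter}
The perimeter of an $r_0$-set in a ball of radius $\rho\le\rho_0$ is at most $C\rho^{d-1}$, where $C$ depends only on $d$, $r_0$ and $\rho_0$.
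\end{lemma}
\begin{proof}
By covering, it suffices to consider a ball $U$ centred at the origin with radius $\rho\le r_0/10$. If one of the balls forming the set has its centre within $r_0/2$ of the origin, it contains $U$ and there is nothing to prove.

Otherwise, divide the centres $z_0$ into finitely many classes, whose number depends only on $d$. In the $i$-th class, $z_0/|z_0|$ lies within $\frac14$ of a unit vector $v_i$. Let $v$ be a unit vector with $|v-v_i|\le\frac14$. Then $v\cdot(z_0-z)\ge\frac78|z_0|-\rho>0$ for all $z\in U$. So the indicator of the union of the balls in this class is nondecreasing along $v$ in $U$, and its derivative along $v$ has mass at most $C\rho^{d-1}$. Use $d$ independent vectors $v$ and sum over the classes.
\end{proof}

The last two lemmas are quantitative versions of the two halves of Petrovsky's criterion. The first uses the spectral argument familiar from random walks on expanders \cite{AKS}.

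\begin{lemma}\label{le:upper}
Let $O_r\subset\R^d$ be open sets such that $\pi(r)=\PP(W_r\notin O_r)$ is measurable in $r$. Then
\[
\PP(W_r\in O_r\text{ for all }r\in[s,S])\le\exp\Big(-\frac14\int_s^S\pi(r)\frac{dr}r\Big).
\]
\end{lemma}
\begin{proof}
By averaging over $\theta\in[1,2)$, we can choose $\theta$ so that the points $r_k=\theta2^ks\le S$ satisfy $\sum_k\pi(r_k)\ge\int_s^S\pi\,dr/r$. The variables $W_{r_k}/\sqrt{r_k}$ form a stationary Markov chain whose law $\gamma$ is the standard Gaussian. Its transition operator $P$ is self-adjoint on $L^2(\gamma)$, with eigenvalues $2^{-j/2}$, $j\ge0$, on the Hermite polynomials.

Hence $P^2\le\frac12(I+P_0)$, where $P_0$ is the projection onto constants. For $E_k=O_{r_k}/\sqrt{r_k}$ we get
\[
\|\mathbf 1_{E_k}P\|^2=\|\mathbf 1_{E_k}P^2\mathbf 1_{E_k}\|\le\tfrac12(1+\gamma(E_k))=1-\tfrac12\pi(r_k).
\]
The probability in question is at most $\prod_k\|\mathbf 1_{E_k}P\|$, and the bound follows.
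\end{proof}

The second uses Royen's Gaussian correlation inequality \cite{Roy}: for a centred Gaussian measure, the measure of an intersection of closed symmetric convex sets is at least the product of their measures. It extends to the events below by finite-dimensional approximation.

\begin{lemma}\label{le:lower}
Let $y$ be increasing and concave, with $y(0)=0$ and $\lambda(r)=y(r)/\sqrt r\to\infty$ as $r\to0$. Let $0<b<b_1$. There is $C$ such that, for all sufficiently small $S$ and all $0<s<S$,
\[
\PP\Big(\max_{r'\le r}|W_{r'}|\le b_1y(r)\text{ for all }r\in[s,S]\Big)\ge e^{-C\Sigma_b(s,2S)}\ge1-C\Sigma_b(s,2S).
\]
\end{lemma}
\begin{proof}
Choose $\Lambda\in(1,2]$ with $\Lambda^3\le b_1^2/b^2$, and let $r_k=\Lambda^ks$. The event contains the intersection, over those $k$ with $r_k\le S$, of the symmetric convex events
\[
\mathcal E_k=\Big\{\max_{r\le r_{k+1}}|W_r|\le b_1y(r_k)\Big\}.
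\]
The Gaussian tail bound gives $\PP(\mathcal E_k^c)\le C\exp(-b_1^2\lambda(r_k)^2/(2\Lambda^2))$, which is at most $\frac12$ when $S$ is small. By concavity, $\lambda(r)^2\le\Lambda\lambda(r_k)^2$ on $[r_k,r_{k+1}]$. Hence $\PP(\mathcal E_k^c)\le C\Sigma_b(r_k,r_{k+1})$. The correlation inequality and $1-x\ge e^{-2x}$ on $[0,\frac12]$ complete the proof.
\end{proof}

\end{document}
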